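# STABILITY OF COUPLED RETARDED AND DIFFERENCE EQUATIONS WITH AN UNSTABLE LINEAR DIFFERENCE PART: A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Retarded Functional Differential Equation (RFDE) coupled with a linear, constant-delay Functional Difference Equation (FDE) that is unstable with growth rate $\sigma>0$. The system starts at rest and is disturbed by a pulse of finite duration that is small in $C^s$. Suppose that solutions are unique and that the right-hand side of the RFDE is $\alpha$-Hölder with constant $O(e^{\lambda t})$. We prove that all such responses can stay small only if $s\max\{1-\alpha,\lambda/\sigma\}\ge1$.

In the fully actuated case the bound is attained for $\lambda=0$, $\alpha<1$, and for one delay it is sharp, up to equality, for all $\alpha,\lambda$. In the same fully actuated case, a memoryless power law of exponent $\alpha<1/2$ gives doubly exponential decay for small pulses with $s>1/(1-\alpha)$, whatever the coefficients and delays. For $1/2<\alpha<1$ this law fails for scalar one-delay equations, even with $C^\infty$ pulses.

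## 1. Introduction

Consider the coupled system

$$\dot x_1(t)=f(t,T_r(t)x_1,T_r(t)x_2),\tag{1.1a}$$

$$x_2(t)=\sum_{j=1}^pD_jx_2(t-r_j)+Cx_1(t)+w(t),\tag{1.1b}$$

where $x_1(t)\in\mathbb R^m$, $x_2(t)\in\mathbb R^n$, $0<r_1<\dots<r_p\le r$, and $T_r(t)x$ is the history of $x$ on $[t-r,t]$. We use the following hypotheses.

**(A1)** The FDE is unstable: with $\Delta(z)=I-\sum_jD_je^{-zr_j}$,
$$\sigma:=\sup\{\operatorname{Re}z:\det\Delta(z)=0\}>0 .$$

**(A2)** The map $f:\mathbb R^+\times C^0([-r,0];\mathbb R^{m+n})\to\mathbb R^m$ is continuous and $f(t,0)=0$. There are $L>0$, $\lambda\ge0$ and $\alpha\in(0,1]$ such that
$$|f(t,\xi)-f(t,\zeta)|\le Le^{\lambda t}\|\xi-\zeta\|^\alpha\qquad\text{for }\|\xi\|,\|\zeta\|\le1 .$$

**(A3)** For each continuous $w$ vanishing on $t\le0$, there is a unique maximal continuous solution vanishing on $t\le0$. We call it the *response* to $w$.

We call the system *fully actuated* if $m=n$ and $C=I$.

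**Motivation.** Karafyllis, Pepe and Jiang [1] analyse coupled RFDEs and FDEs by a small-gain argument. Their Theorem 3.1 yields convergence of $x_2$ only when the solutions of the unforced FDE converge. Their Example 4.2 admits an unstable FDE, but there only $x_1$ is shown to converge. For the discontinuous solutions allowed in [1] the reason is simple: $x_1$ is continuous, so the jumps of $x_2$ obey the unforced FDE whatever $f$ is.

Smooth disturbances produce no jumps. Moreover, the standing hypotheses of [1] permit unbounded gain in two ways. The gain may grow with time, and the right-hand side need only be one-sided Lipschitz. We ask whether either freedom can replace stability of the FDE, and how much smoothness this requires.

**Earlier work.** For linear time-invariant neutral systems, an unstable difference operator cannot be exponentially stabilized without derivative feedback; see [2,3,4]. Lyapunov–Krasovskii theory for coupled equations likewise assumes a stable FDE [5]. Junca and Lombard [6] prove convergence for a nonlinear scalar equation in the critical case $\sigma=0$. Gallay, Texier and Zumbrun [7] construct nonlinearly stable maps with unstable Gâteaux linearization; their main examples shift the support of the state out of the unstable region. We know of no earlier smoothness threshold for (1.1) with $\sigma>0$.

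Our proofs borrow several ideas. Borsuk's theorem is used as in the theory of nonlinear widths [8]. Theorem 3.2(a) rests on the Hölder continuity of differentiation on bounded sets of smooth signals, familiar from exact differentiators [9]. Theorem 3.2(b) passes through a neutral pantograph equation, whose smooth solutions issued from the origin are known to decay under conditions that do not limit the size of the neutral coefficient [10]. In Theorem 3.3, superlinear decay of a low norm overcomes exponential growth of a high norm, as in Nash–Moser iteration.

Section 2 contains two lemmas. Section 3 states the lower bound, its sharpness, and the results on memoryless feedback, all proved in the Appendix. Section 4 gives examples and Section 5 concludes.

**Notations.**

* $|\cdot|$ is the maximum norm of a vector or the induced matrix norm, $\|\cdot\|$ is the supremum norm, and $[\cdot]_\beta$ is the $\beta$-Hölder seminorm.
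* For $s=j+\beta$ with an integer $j\ge0$ and $0<\beta\le1$, we put $\|v\|_{C^s}=\max\{\|v\|,\dots,\|v^{(j)}\|,[v^{(j)}]_\beta\}$.
* $\phi(x)=|x|^\alpha\operatorname{sgn}x$, applied to vectors componentwise.
* Unless fixed explicitly, $K$ denotes positive constants that may change from line to line. We write $a\asymp b$ for $a/K\le b\le Ka$.

## 2. Preliminary Results

**Definition 2.1.** A *pulse of length $h$* is a continuous function on $\mathbb R$ that vanishes outside $[0,h]$. Let $s>0$. System (1.1) is *$C^s$-stable* if for all $h,\varepsilon>0$ there is $\delta>0$ with the following property: the response to every pulse of length $h$ with $\|w\|_{C^s}\le\delta$ exists for all $t\ge0$, is bounded by $\varepsilon$, and tends to zero.

Because the system starts at rest, a failure of this property cannot be blamed on initial data that violate a matching condition.

For continuous $W$ vanishing on $t\le0$, let $y=\mathcal RW$ be the solution of $y(t)=\sum_jD_jy(t-r_j)+W(t)$ that vanishes on $t\le0$. For every $\gamma>\sigma$ there is $K$ such that

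$$|(\mathcal RW)(t)|\le K\max_{0\le\theta\le t}e^{\gamma(t-\theta)}|W(\theta)|.\tag{2.1}$$

This is the bounded-input estimate for stable difference operators [2, Chapter 9, Theorem 3.5], applied to $e^{-\gamma t}y(t)$.

The first lemma provides a large space of pulses, all amplified at nearly the full rate.

**Lemma 2.2.** *Assume (A1). Fix $h,\eta,\kappa>0$ and a nonzero $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$. For all large $T$, with $\ell=e^{-\kappa T}$, there are a unit vector $v\in\mathbb R^n$ and a set $J$ of at least $e^{(\kappa-\eta)T}$ integers in $[0,h/\ell-1]$ such that the pulses*
$$w_c(t)=v\sum_{k\in J}c_k\,\psi(t/\ell-k),\qquad c\in\mathbb R^J,$$
*satisfy $\max_{[0,T+h]}|\mathcal Rw_c|\ge e^{(\sigma-\eta)T}|c|$.*

**Proof.** Choose $z$ with $\operatorname{Re}z>\sigma-\eta$ and a complex row vector $b\ne0$ with $b\Delta(z)=0$. Choose a real unit vector $v$ with $bv\neq0$, and let $y=\mathcal R(v\psi(\cdot/\ell))$.

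Up to time $T+h$, $y$ vanishes outside open intervals of length $\ell$ that start at nonnegative integer combinations of the delays. There are at most $Q=(1+(T+h)/r_1)^p$ of these intervals. Multiplying the FDE by $be^{-zt}$ and integrating gives

$$\sum_jbD_je^{-zr_j}\int_{T-r_j}^Te^{-zt}y(t)\,dt=bv\int_0^\ell e^{-zt}\psi(t/\ell)\,dt .$$

For large $T$ the right side has modulus at least $\ell/K$. The left side has modulus at most $KQ\ell e^{-T\operatorname{Re}z}\max_{[0,T]}|y|$. Since $Q$ is polynomial in $T$, there is $t^*\in[0,T]$ with $|y(t^*)|\ge e^{(\sigma-\eta)T}$.

At most $Q$ integers $i$ with $|i|\ell\le h$ satisfy $y(t^*+i\ell)\ne0$. A greedy choice gives a set $J$ of at least $\lfloor h/\ell\rfloor/(2Q+1)$ integers in $[0,h/\ell-1]$, no two of which differ by such an $i$. For large $T$ this number exceeds $e^{(\kappa-\eta)T}$. Finally, $(\mathcal Rw_c)(t^*+k\ell)=c_ky(t^*)$ for each $k\in J$. ◁

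The second lemma says that a power law tracks a small Hölder signal with superlinear accuracy and preserves its Hölder exponent. This holds even though that exponent exceeds the exponent of $\phi$. We assume

$$0<\alpha<\tfrac12,\qquad \frac{\alpha}{1-\alpha}<\beta\le1,\qquad q:=\frac{1-\alpha}\alpha,\qquad \mu:=q\beta>1.\tag{2.2}$$

**Lemma 2.3.** *Under (2.2) there are $c_0,K_0>0$, depending only on $\alpha,\beta$, with the following property. Let $x\in C^1([0,b];\mathbb R)$ solve $\dot x=g(t)-\phi(x)$, and put $u=\phi(x)$. Suppose that $U,H>0$ satisfy*
$$\|g\|\le U,\quad |u(0)|\le U,\quad [g]_\beta\le H,\quad |\dot x(0)|\le H|u(0)|^\mu,\quad HU^{\mu-1}\le c_0 .$$
*Then, on $[0,b]$,*
$$|u|\le U,\qquad |\dot x|\le K_0H|u|^\mu,\qquad[\dot x]_\beta\le K_0H .$$

**Proof.** We have $x\dot x<0$ wherever $|u|>U$, so $|u|\le U$. Put $K_1=2^{q+1}/\alpha$ and $c_0=1/(4K_1)\le\alpha/8$.

Fix $t\in[0,b]$ and $\tau>K_1|g(t)|^q$. For $\theta\in[0,t]$ define
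$$\zeta=t-\theta+\tau,\qquad \bar u(\theta)=g(t)+2H\zeta^\beta .$$
Then $\bar u(\theta)-g(\theta)\ge H\zeta^\beta$. We claim that $u<\bar u$ on $[0,t]$. Otherwise let $\theta$ be the first time with $u(\theta)\ge\bar u(\theta)$. We show that

$$\zeta\le\frac2\alpha|u(\theta)|^q,\qquad|u(\theta)-g(t)|\le\frac4\alpha H|u(\theta)|^\mu.\tag{2.3}$$

If $\theta=0$, then $H\zeta^\beta\le u(0)-g(0)\le H|u(0)|^\mu$. Together with $|g(0)-g(t)|\le H\zeta^\beta$, this gives (2.3).

If $\theta>0$, then $x$ meets the $C^1$ function $\phi^{-1}(\bar u)$ from below at $\theta$. Comparing derivatives gives
$$H\zeta^\beta\le-\dot x(\theta)\le\frac{2\beta}\alpha H\zeta^{\beta-1}|u(\theta)|^q .$$
This gives the first inequality in (2.3). The second follows from $u(\theta)-g(t)=2H\zeta^\beta$.

By (2.3) and the choice of $c_0$, we have $|u(\theta)|\le2|g(t)|$. Hence $\zeta\le K_1|g(t)|^q<\tau$, which is impossible. The claim follows.

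Let $\tau$ decrease to $K_1|g(t)|^q$, and apply the same argument to $(-x,-g)$. We obtain $|u-g|\le2K_1H|g|^\mu\le|g|/2$. Thus $|g|\le2|u|$, and with $K_2=2^{\mu+1}K_1$,
$$|\dot x|=|u-g|\le K_2H|u|^\mu .$$

Now let $t_1<t_2$ and $d=t_2-t_1$. Where $|u|^q\ge d$,
$$|\dot u|=\alpha|u|^{-q}|\dot x|\le K_2Hd^{\beta-1}.$$
Where $|u|^q\le d$, we have $|u-g|\le K_2Hd^\beta$. Split $[t_1,t_2]$ at the first and last points of the second kind, if there are any. Use the derivative bound on the outer pieces, and compare $u$ with $g$ at the two splitting points. This gives $|u(t_2)-u(t_1)|\le(3K_2+1)Hd^\beta$. Since $\dot x=g-u$, we may take $K_0=3K_2+2$. ◁

## 3. Stability and Instability Results

The lower bound allows the RFDE to be nonlinear, time-varying and of any dimension, and to read the whole history of both components.

**Theorem 3.1 (Lower bound).** *Assume (A1)–(A3), and let $s>0$ satisfy*

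$$s\,\max\{1-\alpha,\ \lambda/\sigma\}<1.\tag{3.1}$$

*Then for all $h,\delta>0$ there is a $C^\infty$ pulse of length $h$ with $\|w\|_{C^s}\le\delta$ whose response does not remain in the unit ball for all $t\ge0$. In particular, (1.1) is not $C^s$-stable.*

For $\alpha=1$ and $\lambda=0$, condition (3.1) holds for every $s$, in agreement with the classical linear theory. The next theorem shows that neither term in the maximum can be improved.

**Theorem 3.2 (Sharpness).** *Assume (A1), and let the system be fully actuated.*

*(a) For every $\alpha\in(0,1)$ there is a time-invariant $f$, satisfying (A2) with $\lambda=0$ and (A3), for which (1.1) is $C^s$-stable for all $s\ge1/(1-\alpha)$.*

*(b) Let $p=1$ and $s\lambda>\sigma$. Then the law $\dot x_1(t)=-e^{\lambda t}x_2(t)$ makes (1.1) $C^s$-stable. Moreover, the response to every $C^s$ pulse of length $h$ tends to zero and is bounded by $K\|w\|_{C^s}$, with $K$ independent of $w$.*

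The law in (a) uses memory and exact knowledge of the FDE, and the law in (b) depends on time. For $\alpha<1/2$, none of these is needed above the threshold. We prove this for the nonlinear neutral system

$$\frac d{dt}\Big(x(t)-G\big(x(t-r_1),\dots,x(t-r_p)\big)-w(t)\Big)=F(T_r(t)x)-\phi(x(t)).\tag{3.2}$$

Here $x(t)\in\mathbb R^n$, $G$ is $C^2$, $F$ is Lipschitz on bounded sets, $G(0)=0$ and $F(0)=0$. No smallness or stability condition is imposed on $G$ or $F$. Solutions exist locally by the method of steps. They are unique by Gronwall's inequality, since $\phi$ is monotone.

**Theorem 3.3 (Memoryless stabilization).** *Assume (2.2) and fix $h>0$. There are $a,c>0$ with the following property. Let $H\ge1$ and $Y>0$ satisfy $HY^{\mu-1}\le c$. Let $w$ be a pulse of length $h$ and $\xi$ an initial history, both of class $C^{1+\beta}$, such that*

*(i) $\|\xi\|,\|\dot\xi\|,\|\dot w\|\le Y$ and $[\dot\xi]_\beta,[\dot w]_\beta\le H$;*

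*(ii) equation (3.2) holds at $t=0$ with $\dot x(0)=\dot\xi(0)$, and $|\dot\xi_i(0)|\le H|\xi_i(0)|^{\alpha\mu}$ for each component $i$.*

*Then the solution of (3.2) exists for all $t\ge0$, and*

$$\max\{|x(t)|,|\dot x(t)|\}\le Y\exp(-e^{at}).\tag{3.3}$$

*In particular, for $\alpha<1/2$ the fully actuated system (1.1) with $\dot x_1(t)=-\phi(x_2(t))$ is $C^s$-stable for every $s>1/(1-\alpha)$, for all matrices $D_j$ and all delays $r_j$.*

For larger $\alpha$ the power law meets a second obstruction, which no amount of smoothness removes.

**Theorem 3.4 (The exponent $1/2$ cannot be raised).** *Let $1/2<\alpha<1$ and $|D|>1$, and consider the scalar equation*

$$\frac d{dt}\big(x(t)-Dx(t-r)-w(t)\big)=-\phi(x(t)).\tag{3.4}$$

*Every neighbourhood of zero in the Fréchet space $\mathcal D$ of $C^\infty$ pulses of length $r$ contains a pulse with unbounded response.*

**Remark 3.5.**

(a) After substitution of (1.1b), the laws $-e^{\lambda t}x_2(t)$ and $-\phi(x_2(t))$ give systems that satisfy hypotheses (P1)–(P4) of [1].

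(b) Replacing $-\phi(x_2)$ by $-k\phi(x_2)$ in (1.1) amounts to scaling pulses and responses by $k^{1/(1-\alpha)}$. So in the last statement of Theorem 3.3, a large $k$ handles any prescribed $C^s$-bounded set of pulses of length $h$.

(c) We claim no robustness to persistent inputs. Adding a nonzero constant to the right side of (3.4) moves the equilibrium to a point where $\phi$ is Lipschitz. After translation and scaling, Theorem 3.1 shows that this equilibrium is not $C^s$-stable for any $s$ when $|D|>1$.

## 4. Illustrating Examples

**Example 4.1.** Consider a transport equation with an amplifying boundary condition, controlled through an integrator:

$$v_t+v_z=0\quad(0<z<1),\qquad v(t,0)=2v(t,1)+\xi(t)+w(t),\qquad\dot\xi(t)=-\phi(v(t,0)).$$

The trace $x(t)=v(t,0)$ solves (3.4) with $D=2$ and $r=1$. For $\alpha=1/3$, once the pulse has ended,

$$\dot x(t)-2\dot x(t-1)=-\sqrt[3]{x(t)} .$$

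By Theorem 3.3 this system is $C^s$-stable for $s>3/2$, with doubly exponential decay. By Theorem 3.1 it is not $C^s$-stable for $s<3/2$. The same failure occurs for every time-invariant $1/3$-Hölder controller of the form (1.1a) with unique responses.

For $\alpha=2/3$ the power law fails for every $s$, by Theorem 3.4. Nevertheless, Theorem 3.2(a) provides a $2/3$-Hölder law with memory that works for $s\ge3$. ◁

**Example 4.2.** Without its input, system (4.19) of [1] is

$$\dot x_1(t)=-e^tx_1(t)+bx_2(t-r),\qquad x_2(t)=x_1(t)+2x_2(t-r).$$

It is shown there that $x_1$ converges if $r>\log2$ and $|b|<1-2e^{-r}$, while $x_2$ may diverge.

Replace $b$ by $-2e^t$, so that $\dot x_1=-e^tx_2(t)$, and add a pulse to the FDE. Here $\lambda=1$ and $\sigma=r^{-1}\log2$. If $sr>\log2$, both components converge after every $C^s$ pulse. If $sr<\log2$, no RFDE with Lipschitz constant $O(e^t)$ gives $C^s$-stability. ◁

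## 5. Conclusions

For smooth disturbances of finite duration, stability of the difference subsystem is not necessary for convergence of the whole state. With an unstable linear FDE, the smoothness required is at least $1/\max\{1-\alpha,\lambda/\sigma\}$. For fully actuated systems this value is the exact threshold when $\lambda=0$, and also when there is one delay.

We have not decided the boundary case $s\lambda=\sigma$ for growing gains, or the boundary cases $s(1-\alpha)=1$ and $\alpha=1/2$ for the memoryless power law.

## Appendix

**Proof of Theorem 3.1.** Put $\nu=\max\{(1-\alpha)\sigma,\lambda\}$. By (3.1) we can choose $\eta>0$ so that $\kappa=\nu+5\eta$ satisfies $s\kappa<\sigma-2\eta$. Constants below do not depend on the large parameter $T$.

Take the pulses of Lemma 2.2 with
$$|c|=A:=e^{-(\sigma-2\eta)T}.$$
They satisfy $\|w_c\|_{C^s}\le KA\ell^{-s}$, which tends to zero as $T\to\infty$. Suppose that all their responses remain in the unit ball on $[0,T+h]$. We derive a contradiction for large $T$.

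By (A2), the components $x_1$ of these responses are equi-Lipschitz on $[0,T+h]$. The Arzelà–Ascoli theorem, (2.1) and (A3) show that the responses depend continuously on $c$.

Let $N=\#J$, $M=\lfloor(N-1)/m\rfloor$ and $d=(T+h)/M$. For large $T$,
$$d\le e^{-(\nu+3\eta)T}.$$
The map $c\mapsto(x_1(d),x_1(2d),\dots,x_1(Md))$ sends the sphere $\{|c|=A\}\subset\mathbb R^N$ continuously into a space of dimension at most $N-1$. By the Borsuk–Ulam theorem it takes the same value at some pair $c,-c$.

Let $(y_1,y_2)$ be the difference of the two corresponding responses. Then $y_1$ vanishes at $0,d,\dots,Md$, and

$$y_2=2\mathcal Rw_c+\mathcal R(Cy_1).\tag{A.1}$$

Put $\gamma=\sigma+\eta$ and $E=\max_{[0,T+h]}e^{-\gamma t}|y_1(t)|$. By (2.1), both $|y_1(t)|$ and $|y_2(t)|$ are at most $K(A+E)e^{\gamma t}$. Integrating (1.1a) from the preceding grid point and using (A2) gives
$$|y_1(t)|\le Kd\,e^{(\lambda+\alpha\gamma)t}(A+E)^\alpha .$$

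Now $\lambda-(1-\alpha)\gamma\le\nu-(1-\alpha)\sigma$, and the latter number is nonnegative. Since $e^{-\sigma T}\le A$, we get
$$E\le Kd\,e^{\nu T}e^{-(1-\alpha)\sigma T}(A+E)^\alpha\le Ke^{-3\eta T}(A+E).$$
Hence $E\le Ke^{-3\eta T}A=Ke^{-\gamma T}$ for large $T$. By (2.1), $|\mathcal R(Cy_1)|\le K$ on $[0,T+h]$.

Lemma 2.2 and (A.1) now give $\max_{[0,T+h]}|y_2|\ge2e^{\eta T}-K$. This contradicts $|y_2|\le2$. ◁

**Proof of Theorem 3.2.** *(a)* It suffices to treat $s=1/(1-\alpha)$. Let $\mathcal B$ be the unit ball of $C^s([-r,-r_1/2];\mathbb R^n)$. The interpolation inequality
$$\|\dot\xi\|\le K\|\xi\|^{1-1/s}\|\xi\|_{C^s}^{1/s}$$
shows that $\Psi(\xi)=\sum_jD_j\dot\xi(-r_j)$ is $\alpha$-Hölder on $\mathcal B$ for the supremum norm. A real $\alpha$-Hölder function on a subset of a metric space has an $\alpha$-Hölder extension to the whole space [11]. Extend $\Psi$ componentwise to $C^0$, and set
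$$f(\xi_1,\xi_2)=-\xi_2(0)-\Psi\big(\xi_2|_{[-r,-r_1/2]}\big).$$
Then (A2) holds. On each step of length $r_1/2$ the system is a linear ordinary differential equation for $x_1$ with known forcing, so (A3) holds.

For a pulse with $\|w\|_{C^s}\le1/2$, put
$$x_2(t)=w(t)-\int_0^\infty e^{-\theta}w(t-\theta)\,d\theta,$$
and define $x_1$ by (1.1b). Then $\|x_2\|_{C^s}\le2\|w\|_{C^s}\le1$ and $\dot x_2=\dot w-x_2$. Hence $\dot x_1(t)=-x_2(t)-\sum_jD_j\dot x_2(t-r_j)$, which is (1.1a). So this pair is the response. It is bounded by $K\|w\|$ and tends to zero.

*(b)* Put $\tau=e^{\lambda t}/\lambda$ and $\vartheta=e^{-\lambda r_1}$. Let $X(\tau)=x_2(t)$ and $W(\tau)=w(t)$, both zero for $\tau\le1/\lambda$. Then $W$ has compact support and $\|W\|_{C^s}\le K\|w\|_{C^s}$. Define
$$(SV)(\tau)=V(\vartheta\tau),\qquad (P_aV)(\tau)=V(\tau)-a\int_0^\infty e^{-a\theta}V(\tau-\theta)\,d\theta .$$
The system becomes $X=P_1(W+D_1SX)$. Since $SP_a=P_{\vartheta a}S$, the method of steps gives the locally finite sum

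$$X=\sum_{k\ge0}D_1^kM_kS^kW,\qquad M_k=P_1P_\vartheta\cdots P_{\vartheta^k}.\tag{A.2}$$

The Fourier multiplier of $M_k$ is $m_k(\omega)=\prod_{l=0}^k\frac{i\omega}{i\omega+\vartheta^l}$. For $k\ge1$,
$$|m_k|\le\min\Big\{1,\frac{\omega^2}\vartheta\Big\},\qquad|m_k-1|\le\frac1{(1-\vartheta)|\omega|},\qquad|m_k'|\le\frac{|m_k|}{(1-\vartheta)\omega^2}.$$
So $m_k-1$ is bounded in $H^1(\mathbb R)$. By Plancherel's theorem and the Cauchy–Schwarz inequality, its inverse transform is bounded in $L^1$. Thus $\|M_kV\|\le K\|V\|$ for all $k$.

Write $s=j+\beta$ as in the Notations and put $N=j+1$. For $k\ge N$ we have $M_k=(S^NM_{k-N}S^{-N})M_{N-1}$. Also, $P_a$ commutes with differentiation and satisfies $\|P_aV\|\le\|V'\|/a$. Therefore $\|M_kV\|\le K\|V^{(N)}\|$ for $k\ge N$.

Fix $\chi\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,j$. By Taylor's formula,
$$\|V-\chi*V\|+\|(\chi*V)^{(N)}\|\le K[V^{(j)}]_\beta .$$
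Apply the two bounds on $M_k$ to the two parts of $V=S^kW$. After enlarging $K$ to cover $k<N$, we obtain $\|M_kS^kW\|\le K\vartheta^{ks}\|w\|_{C^s}$.

The spectral radius of $\vartheta^sD_1$ is $e^{(\sigma-s\lambda)r_1}<1$. So (A.2) converges uniformly and is bounded by $K\|w\|_{C^s}$. Each term is the convolution of a finite measure with a compactly supported continuous function, and hence tends to zero. This proves the claims for $x_2$. Those for $x_1$ follow from (1.1b). ◁

**Proof of Theorem 3.3.** Let $\mathsf S(t,Y,H)$ denote the following statement:

* the solution is $C^1$ up to time $t$ and satisfies (3.2) at $t$;
* on $[t-r,t]$ we have $|x|,|\dot x|\le Y$ and $[\dot x]_\beta\le H$;
* $|\dot x_i(t)|\le H|\phi(x_i(t))|^\mu$ for each component $i$;
* on $[t,\infty)$ we have $|\dot w|\le Y$ and $[\dot w]_\beta\le H$.

The hypotheses give $\mathsf S(0,Y,H)$.

**Fact.** *There is $B\ge1$, depending only on the equation and on $\beta$, with the following property. If $H\ge1$, $BHY^{\mu-1}\le1$ and $\mathsf S(t,Y,H)$ holds, then $|x|,|\dot x|\le BHY^\mu$ on $[t,t+r_1]$, and $\mathsf S(t+r_1,Y,BH)$ holds.*

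To prove the Fact, note that $Y\le1$. On $[t,t+r_1]$ the equation reads $\dot x=g-\phi(x)$, where
$$g(\theta)=\sum_j\partial_jG\big(x(\theta-r_1),\dots,x(\theta-r_p)\big)\,\dot x(\theta-r_j)+\dot w(\theta)+F(T_r(\theta)x).$$
So the solution continues past $t$ as a $C^1$ function.

Consider any interval $[t,b]\subset[t,t+r_1]$ on which $|x|,|\dot x|\le2Y$. There the factors $\partial_jG$ are bounded. These factors and $F(T_r(\theta)x)$ are Lipschitz in $\theta$ with constant $KY$. Hence, for a fixed $K'\ge1$,
$$|g|\le K'Y,\qquad[g]_\beta\le K'H,\qquad|\phi(x(t))|=|g(t)-\dot x(t)|\le K'Y .$$
If $B\ge(K')^\mu/c_0$, Lemma 2.3 applies to each component. It gives
$$|\phi(x_i)|\le K'Y,\qquad|\dot x_i|\le K_0K'H|\phi(x_i)|^\mu,\qquad[\dot x]_\beta\le K_0K'H .$$
Since $1/\alpha>\mu$, a large fixed $B$ gives $|x|,|\dot x|\le BHY^\mu\le Y$ on $[t,b]$. This strictly improves the assumed bound $2Y$, so the solution and these estimates extend to $t+r_1$. A Hölder seminorm on the union of two adjacent intervals is at most the sum of the two seminorms. The Fact follows on taking also $B\ge1+K_0K'$.

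Choose an integer $N$ with $T:=Nr_1\ge\max\{h,r\}$. Put
$$\Lambda=B^N,\quad H_k=\Lambda^kH,\quad Y_0=Y,\quad\rho_k=\Lambda H_kY_k^{\mu-1},\quad Y_{k+1}=\rho_kY_k .$$
Then $\rho_{k+1}=\Lambda\rho_k^\mu$. With $c=e^{-\mu}\Lambda^{-\mu/(\mu-1)}$, induction gives
$$\rho_k\le\Lambda^{1/(\mu-1)}\rho_k\le\exp(-\mu^{k+1})<1 .$$

Suppose that $\mathsf S(kT,Y_k,H_k)$ holds. Applying the Fact $N$ times gives $|x|,|\dot x|\le\Lambda H_kY_k^\mu=Y_{k+1}$ on $[kT,(k+1)T]$. It also gives $\mathsf S((k+1)T,Y_{k+1},H_{k+1})$, because $T\ge r$ and the pulse has ended by time $T$. By induction these bounds hold for all $k$. Since $Y_{k+1}\le Y\exp(-\mu^{k+1})$, we obtain (3.3) with $a=T^{-1}\log\mu$.

For the last statement, take $x=x_2$, $G$ linear, $F=0$, $\xi=0$, $H=1$ and $\beta=\min\{s-1,1\}$. Then recover $x_1$ from (1.1b). ◁

**Proof of Theorem 3.4.** We first compare the responses $x,\tilde x$ to two continuous inputs $w,\tilde w$. Put $d=\tilde x-x$ and $W=Dd(\cdot-r)+\tilde w-w$. The derivative of $d-W$ has the sign of $-d$. So on $[0,t]$, $|d-W|$ cannot increase while it exceeds $\max_{[0,t]}|W|$. Hence $\max_{[0,t]}|d|\le2\max_{[0,t]}|W|$, and the method of steps gives

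$$\max_{[0,t]}|\tilde x-x|\le K_n\max_{[0,t]}|\tilde w-w|\qquad\text{for }t\le(n+1)r.\tag{A.3}$$

In particular, responses exist for all time. For $w\in\mathcal D$, put $y_n(t)=x(t+nr)$ on $[0,r]$. Then

$$\dot y_n=D^n\dot w-\sum_{i=0}^nD^{n-i}\phi(y_i).\tag{A.4}$$

*Step 1: Small pulses produce a simple zero.* Choose $w^*\in\mathcal D$ with $\dot w^*\ge0$ on $[0,r/2]$ and $\dot w^*(t)=r/2-t$ on $[r/4,3r/4]$. Let $w=\varepsilon w^*$ with $\varepsilon>0$. Then $y_0\ge0$ on $[0,r/2]$.

Suppose that $y_0(r/2)=0$. The nonnegative function $X(\theta)=y_0(r/2-\theta)$ satisfies $X'=X^\alpha-\varepsilon\theta$ for small $\theta\ge0$, so $X\le K\theta^{1/(1-\alpha)}$. Since $\alpha/(1-\alpha)>1$, this forces $X'<0$ for small $\theta>0$, a contradiction.

Thus $0<y_0(r/2)\le K\varepsilon$. On $[r/2,3r/4]$ we have $\dot y_0\le-y_0^\alpha$ as long as $y_0>0$. So for small $\varepsilon$ there is a zero $t_0\in(r/2,3r/4)$, and $\dot y_0(t_0)=\dot w(t_0)<0$.

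By (A.3) and (A.4), $y_0$ and $\dot y_0$ depend continuously on $w$. Consequently every neighbourhood of zero contains a nonempty open set $\mathcal U\subset\mathcal D$ on which this simple zero $t_0(w)$ persists, with
$$|t_0(\tilde w)-t_0(w)|\le K\|\tilde w-w\|.$$
For $n\ge1$ define the relatively closed sets $Z_n=\{w\in\mathcal U:y_n(t_0(w))=0\}$.

*Step 2: Every $w\in\mathcal U$ with bounded response lies in some $Z_n$.* For such $w$, $D^{-n}y_n\to0$ uniformly. By (A.4), $D^{-n}\dot y_n$ also converges uniformly, so its limit is zero. Therefore

$$\dot w=\sum_{i\ge0}D^{-i}\phi(y_i),\qquad\dot y_n=\sum_{i>n}D^{n-i}\phi(y_i).\tag{A.5}$$

The second identity bounds $\dot y_n$ uniformly in $n$. So the functions $\phi(y_i)$ are uniformly $\alpha$-Hölder.

Take the increment of the first identity between $t_0$ and $t_0+\theta$, divide by $\theta^\alpha$, and let $\theta\downarrow0$. If $y_i(t_0)\ne0$ for all $i\ge1$, dominated convergence gives $0=\phi(\dot y_0(t_0))$. This contradicts the simplicity of the zero.

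*Step 3: Each $Z_n$ has empty interior.* Otherwise take the least $n$ for which this fails. There is a nonempty open set $\mathcal V\subset Z_n$ disjoint from $Z_1,\dots,Z_{n-1}$. On $\mathcal V$,
$$\dot y_n(t_0)=D^n\dot w(t_0)-\sum_{0<i<n}D^{n-i}\phi(y_i(t_0)).$$
Replace $w$ by $w+\varepsilon\psi$, where $\psi\in\mathcal D$ and $\|\psi\|\le1$. By (A.3) and Step 1, for small $\varepsilon>0$ the right side changes by $\varepsilon D^n\dot\psi(t_0)$ plus an error of at most $K\varepsilon$, with $K$ independent of $\psi$. Since $\dot\psi(t_0)$ can be arbitrarily large, the right side is not constant on $\mathcal V$. We may therefore fix $w\in\mathcal V$ with $\dot y_n(t_0)\ne0$.

Let $\chi\ne0$ be smooth, odd, supported in $1\le|\theta|\le2$, and nonnegative for $\theta<0$. Put $\chi_\ell(t)=\chi((t-t_0)/\ell)$. We take $\ell>0$ small, and then $\varepsilon>0$ small depending on $\ell$. The constants below depend on neither. Define
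$$v=\phi^{-1}\big(\phi(y_0)+\varepsilon\chi_\ell\big)-y_0,\qquad\tilde w(t)=w(t)+v(t)+\varepsilon\int_0^t\chi_\ell ,$$
with $v=0$ outside $[0,r]$.

On the support of $\chi_\ell$, the function $y_0$ is smooth and $|y_0|\asymp|y_n|\asymp\ell$. Thus $v$ has the sign of $\chi_\ell$, and $|v|\asymp\varepsilon\ell^{1-\alpha}|\chi_\ell|$. Also $\tilde w\to w$ in $\mathcal D$ as $\varepsilon\to0$, so $\tilde w\in\mathcal V$.

The response $\tilde x$ to $\tilde w$ equals $y_0+v$ on $[0,r]$, so $t_0(\tilde w)=t_0$. Put $t_2=nr+t_0$ and $t_1=t_2-2\ell$. Since $w,\tilde w\in Z_n$, we have $x(t_2)=\tilde x(t_2)=0$.

Define $\hat x(t+ir)=y_i(t)+D^iv(t)$ for $t\in[0,r]$ and $i\ge0$. This is the response to the input that equals $\tilde w$ on $[0,r]$ and equals $\int_r^t(\phi(\hat x)-\phi(x))$ for $t\ge r$.

For $t\le t_1$ this integral has modulus at most $K\int|v|\le K\varepsilon\ell^{2-\alpha}$, because $y_i(t_0)\neq0$ for $0<i<n$. On $[t_1,t_2]$ its integrand has constant sign and modulus $\asymp\varepsilon|\chi_\ell(t-nr)|$. Hence

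$$\Big|\int_{t_1}^{t_2}\big(\phi(\hat x)-\phi(x)\big)\Big|\asymp\varepsilon\ell.\tag{A.6}$$

By (A.3), $|\tilde x-\hat x|$ is at most $K\varepsilon\ell^{2-\alpha}$ on $[0,t_1]$ and at most $K\varepsilon\ell$ on $[0,t_2]$.

Integrate (3.4) over $[t_1,t_2]$ for $\tilde x$ and for $x$, and subtract. The terms at $t_2$ vanish. At the other three points $t_1$, $t_1-r$ and $t_2-r$ we have $x=\hat x$. Therefore

$$\Big|\int_{t_1}^{t_2}\big(\phi(\tilde x)-\phi(x)\big)\Big|\le K\varepsilon\ell^{2-\alpha}.\tag{A.7}$$

Finally, $|\phi(a)-\phi(b)|\le2|b|^{\alpha-1}|a-b|$ for $b\ne0$, and $|\hat x(t)|\ge(t_2-t)/K$ on $[t_1,t_2]$. So

$$\int_{t_1}^{t_2}|\phi(\tilde x)-\phi(\hat x)|\le K\varepsilon\ell^{1+\alpha}.\tag{A.8}$$

Together, (A.6)–(A.8) give $\ell\le K(\ell^{2-\alpha}+\ell^{1+\alpha})$, which is false for small $\ell$. This completes Step 3.

By Baire's theorem some $w\in\mathcal U$ lies in no $Z_n$. By Step 2 its response is unbounded. ◁
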